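# A Short Recursive Proof of Spacetime-Efficient Low-Depth Quantum State Preparation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gui, Dalzell, Achille, Suchara and Chong showed that every $N$-dimensional quantum state can be prepared without garbage in depth $O(\log N)$ and spacetime allocation $O(N)$, using CNOT and arbitrary single-qubit gates. Over $\{\mathrm{H,S,T,CNOT}\}$ they reached error $\epsilon$ in depth $O(\log N+\log(1/\epsilon))$ and spacetime allocation $O(N\log(\log(N)/\epsilon))$. We derive both results from one recursive routine of six lines. One induction proves it correct, and one convergent series bounds its cost. The same proof handles complex amplitudes and gives Zhang's later, sharper bound of $O(N\log(1/\epsilon))$ on the spacetime allocation. As a corollary, $w$ states can be prepared exactly in depth $O(w+\log N)$ with $O(N)$ ancillas.

## 1 Introduction

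Quantum state preparation is the usual way for classical data to enter a quantum algorithm (see [18] for a survey). Given a unit vector $\mathbf x\in\mathbb C^N$, where $N=2^n$, the task is to build a circuit that turns $|0^n\rangle$ into

$$|\psi\rangle=\sum_{i=0}^{N-1}x_i|i\rangle. \tag{1}$$

The circuit may use ancillas that start in $|0\rangle$. It is *garbage-free* if it returns all of them exactly to $|0\rangle$.

Depth $O(n)$ is possible, but only with exponentially many ancillas, so it matters how long each ancilla is held. Gui et al. [1] measure this by the *spacetime allocation*: the number of layers for which a qubit is in use, summed over all qubits. We prove their main result in the following sharper form.

**Theorem 1.1.** *Let $n\ge1$ and $0<\epsilon\le 1/2$. For every $n$-qubit state $|\psi\rangle$, there are garbage-free unitary circuits on fewer than $3N$ qubits that do the following.*

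*(a) Over $\{\mathrm{U(2),CNOT}\}$, prepare $|\psi\rangle$ exactly, in depth $O(n)$ and spacetime allocation $O(N)$.*

*(b) Over $\{\mathrm{H,S,T,CNOT}\}$, prepare a state within Euclidean distance $\epsilon$ of $|\psi\rangle$, in depth $O(n+\log(1/\epsilon))$ and spacetime allocation $O(N\log(1/\epsilon))$.*

These asymptotic bounds are known. Ref. [1] has $O(N\log(n/\epsilon))$ in (b), and Zhang [2] improved this to $O(N\log(1/\epsilon))$. Table 1 compares the proofs.

| | Depth | Spacetime allocation | What the proof analyzes |
|---|---|---|---|
| Gui et al. [1] | $O(n+\log\frac1\epsilon)$ | $O(N\log\frac n\epsilon)$ | Two stages (SP and CSP), built from COPY, SPF, FLAG, CopySwap and LOADF |
| Zhang [2] | $O(n+\log\frac1\epsilon)$ | $O(N\log\frac1\epsilon)$ | A bucket-brigade memory, with a fan-in phase and a fan-out phase into a separate register |
| This paper | $O(n+\log\frac1\epsilon)$ | $O(N\log\frac1\epsilon)$ | One in-place recursion (Algorithm 1) |

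*Table 1. Constructions over $\{\mathrm{H,S,T,CNOT}\}$ with $O(N)$ qubits.*

This paper contributes:

1. A short proof of Theorem 1.1 that treats both gate sets at once (Section 3). Its only outside inputs are the facts about elementary gates in Section 2.1.
2. A one-paragraph derivation of the many-state result of [1], in both gate sets (Section 4).

The starting point is the divide-and-conquer circuit of Araujo et al. [3]. To make $a|0\rangle|\psi_0\rangle+b|1\rangle|\psi_1\rangle$, that circuit prepares a "coin" $a|0\rangle+b|1\rangle$, prepares $|\psi_0\rangle$ and $|\psi_1\rangle$ recursively, and swaps the two results if the coin is $1$. The result that the coin did not select is left behind as garbage.

We strengthen the induction hypothesis. Each call receives a flag qubit. It must prepare its state if the flag is $1$, and must leave all its qubits in $|0\rangle$ if the flag is $0$. The coin raises the flag of just one child. The unselected register then holds zeros, so the same swap finishes the job with nothing to clean up. Apart from its output, a call that prepares $h$ qubits needs its workspace for only $O(h+\log(1/\epsilon))$ layers. There are $N/2^h$ such calls, and summing over $h$ gives the theorem.

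## 2 Background

### 2.1 Quantum Gates

We call $\{\mathrm{U(2),CNOT}\}$ the *exact* gate set and $\{\mathrm{H,S,T,CNOT}\}$ the *discrete* gate set. As in [1], a CNOT may join any two qubits.

In both sets, the gates $\mathrm X$, $\mathrm S^\dagger$, $\mathrm T^\dagger$, Toffoli and Fredkin (controlled swap) have exact circuits of constant size without ancillas [13]. A control on $|0\rangle$ is an ordinary control conjugated by $\mathrm X$. Like [1, 2], we use the standard bound on single-qubit synthesis.

**Lemma 2.1** ([14, 15, 16])**.** *There is a constant $C$ such that, for every $A\in\mathrm{SU}(2)$ and $0<\delta\le1/2$, some product of at most $C\log(1/\delta)$ gates from $\{\mathrm{H,S,T}\}$ is within $\delta$ of $A$ in operator norm.*

Ref. [14] gives an algorithm for finding the product. Its existence follows unconditionally from [15] and the spectral gap theorem of [16].

### 2.2 Spacetime Allocation

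We count an ancilla as *active* from its first gate through its last. An output qubit is active from its first gate to the end of the circuit. If qubit $q$ is active for $d_q$ layers, the spacetime allocation is

$$\mathrm{SA}=\sum_q d_q. \tag{2}$$

In a garbage-free circuit, an inactive ancilla is in the state $|0\rangle$ and can be lent to another computation. An upper bound on (2) therefore also bounds the total time that qubits spend outside $|0\rangle$, which is the quantity used in [1].

### 2.3 Lower Bounds

The following standard counting bounds (cf. [6, 9, 17]) show in what sense Theorem 1.1 is optimal. They are not used in its proof.

**Lemma 2.2.** *In the exact gate set, some $n$-qubit states need depth $\Omega(n)$ and spacetime allocation $\Omega(N)$. In the discrete gate set, for $\epsilon$ below an absolute constant, some states need depth $\Omega(n)$. If only $O(N)$ qubits are available, some need depth $\Omega(\log(1/\epsilon)/n)$.*

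*Proof.* In a circuit of depth $D$, the output state depends only on the $g$ gates in the backward light cone of the output qubits. We have $g\le n2^D$ and $g\le\mathrm{SA}$.

In the exact set there are countably many layouts, and a layout with $g$ gates depends smoothly on at most $4g$ real parameters. Pure states form a manifold of dimension $2N-2$, so almost every state needs $4g\ge 2N-2$.

In the discrete set, take $(1/\epsilon)^{\Omega(N)}$ states that are pairwise more than $2\epsilon$ apart, even up to phase. They need distinct light cones. Up to relabeling ancillas, there are $2^{O((g+n)\log(g+n))}$ light cones with at most $g$ gates, which forces $D=\Omega(n)$. There are also at most $(Q+3)^{QD}$ circuits of depth $D$ on $Q$ qubits. Taking $Q=O(N)$ gives the last claim. ∎

Thus part (a) is optimal, and the depth in part (b) is optimal in each of $n$ and $\epsilon$ when the other is fixed. Drawing on [9], the background section of [1] also states a joint lower bound of $\Omega(n+\log(1/\epsilon))$. We neither use nor reprove that statement.

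### 2.4 Upper Bounds in Prior Work

Depth $O(n)$ in the exact gate set was reached by Sun et al. [6], Rosenthal [5], and Zhang, Li and Yuan [7]. Yuan and Zhang [8] reached it with $O(N/n)$ ancillas, which gives the bounds in part (a). In the discrete gate set, the added difficulty is that the $n$ rounds of rotations must not be paid for one after another.

Each ingredient of our circuit has appeared before.

- The binary splitting of a state is that of Grover and Rudolph [11].
- Lines 1, 4 and 6 of Algorithm 1 are the circuit of Araujo et al. [3], who bounded its depth by $O(n^2)$.
- Rotating all coins in advance and undoing the unused ones is the method of [4, 5], which is also used in [1].
- Marking a path from the root and overlapping rounds of controlled swaps are familiar from [4, 7, 10].
- Letting the precision depend on the level of the tree is due to Zhang and Yuan [9].

The closest work is Zhang's [2], which already combines a marked path with advance rotations on a single tree. It prepares a superposition of configurations of a bucket-brigade memory, and then routes the stored bits through the root into an output register. Our simplification is to arrange the ingredients as a recursion in which every subtree finishes its own state in place. This removes the routing to an external register, and the proof never has to describe a configuration of the whole tree.

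The longer constructions have other benefits that we do not claim. Ref. [2] obtains degree-three connectivity and robustness to noise, and [1] allows some ancillas to be dirty.

## 3 Recursive State Preparation

### 3.1 Circuit Structure

The nodes of the tree are the binary strings $v$ of length at most $n$. The root is the empty string $\varnothing$, the children of $v$ are $v0$ and $v1$, and the *height* of $v$ is $h=n-|v|$.

Every node has a *flag* qubit $f_v$. Every internal node also has a *coin* qubit $c_v$. This makes $3N-2$ qubits. The *register* of $v$ is empty if $v$ is a leaf, and otherwise is

$$R_v=(c_v,R_{v0})=(c_v,c_{v0},c_{v00},\dots).$$

It contains one coin of each height $k=1,\dots,h$, which we denote by $R_v[k]$. The output register is $R_\varnothing$.

Each internal node has a single-qubit unitary $W_v$, to be chosen in Section 3.2. Write $W_v|0\rangle=\alpha_v|0\rangle+\beta_v|1\rangle$. Let $|\phi_v\rangle$ be the scalar $1$ at a leaf, and otherwise let

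$$|\phi_v\rangle=\alpha_v|0\rangle|\phi_{v0}\rangle+\beta_v|1\rangle|\phi_{v1}\rangle. \tag{3}$$

**Algorithm 1.** $\mathrm{PREP}(v)$, for a node of height $h\ge1$. At a leaf, $\mathrm{PREP}$ does nothing. Every "if" is a quantum control. The last column is explained in Section 3.3.

| Line | Operation | Ticks |
|---|---|---|
| 1 | Apply $W_v$ to $c_v$. | $-2h-\lambda,\dots,-h-1$ |
| 2 | For $i=0,1$: flip $f_{vi}$ if $f_v=1$ and $c_v=i$. | $-h$ |
| 3 | Apply $W_v^\dagger$ to $c_v$ if $f_v=0$. | $-h+1,\dots,\lambda$ |
| 4 | Call $\mathrm{PREP}(v0)$ and $\mathrm{PREP}(v1)$. | as for height $h-1$ |
| 5 | Repeat line 2. | $\lambda+h$ |
| 6 | For $k=1,\dots,h-1$: swap $R_{v0}[k]$ and $R_{v1}[k]$ if $c_v=1$. | $\lambda+h+k$ |

**Lemma 3.1.** *Suppose that all qubits in the subtree of $v$, other than $f_v$, are in $|0\rangle$. If $f_v=0$, then $\mathrm{PREP}(v)$ leaves the state unchanged. If $f_v=1$, its only effect is to put $R_v$ in the state $|\phi_v\rangle$.*

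*Proof.* We use induction on the height. The claim is trivial at a leaf.

Suppose $f_v=0$. Lines 2 and 5 do nothing, and line 3 cancels line 1. Line 4 does nothing by induction. Line 6 does nothing because $c_v=0$.

Suppose $f_v=1$. Line 3 does nothing. The registers $(c_v,\ f_{v0}f_{v1},\ R_{v0},\ R_{v1})$ evolve as follows, where $|\mathbf 0\rangle=|0^{h-1}\rangle$ and the second row uses the induction hypothesis:

$$\begin{aligned}
\text{after line 2:}\quad&\alpha_v|0\rangle|10\rangle|\mathbf 0\rangle|\mathbf 0\rangle+\beta_v|1\rangle|01\rangle|\mathbf 0\rangle|\mathbf 0\rangle,\\
\text{after line 4:}\quad&\alpha_v|0\rangle|10\rangle|\phi_{v0}\rangle|\mathbf 0\rangle+\beta_v|1\rangle|01\rangle|\mathbf 0\rangle|\phi_{v1}\rangle,\\
\text{after line 5:}\quad&\alpha_v|0\rangle|00\rangle|\phi_{v0}\rangle|\mathbf 0\rangle+\beta_v|1\rangle|00\rangle|\mathbf 0\rangle|\phi_{v1}\rangle,\\
\text{after line 6:}\quad&\alpha_v|0\rangle|00\rangle|\phi_{v0}\rangle|\mathbf 0\rangle+\beta_v|1\rangle|00\rangle|\phi_{v1}\rangle|\mathbf 0\rangle.
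\end{aligned}$$

By (3), the register $R_v=(c_v,R_{v0})$ holds $|\phi_v\rangle$. Every other qubit is as it began. ∎

The full circuit applies $\mathrm X$ to $f_\varnothing$, runs $\mathrm{PREP}(\varnothing)$, and applies $\mathrm X$ to $f_\varnothing$ again. By Lemma 3.1, it prepares $|\phi_\varnothing\rangle$ and is garbage-free, whatever the $W_v$ are.

### 3.2 Choice of Rotations

Put $\lambda=1$ in the exact gate set and $\lambda=\lceil\log_2(1/\epsilon)\rceil$ in the discrete one.

**Lemma 3.2.** *The $W_v$ can be chosen so that lines 1 and 3 take $O(h+\lambda)$ gates and no extra qubits, with $|\phi_\varnothing\rangle=|\psi\rangle$ in the exact gate set and $\||\phi_\varnothing\rangle-|\psi\rangle\|\le\epsilon$ in the discrete one.*

*Proof.* Starting from $|\psi_\varnothing\rangle=|\psi\rangle$, write

$$|\psi_v\rangle=a_v|0\rangle|\psi_{v0}\rangle+b_v|1\rangle|\psi_{v1}\rangle, \tag{4}$$

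where $|\psi_{v0}\rangle$ and $|\psi_{v1}\rangle$ are unit vectors whose first entries are real and nonnegative. This is done by moving norms and phases into $a_v$ and $b_v$. If a half of $|\psi_v\rangle$ vanishes, use coefficient $0$ and the vector $|0\cdots0\rangle$. Then $|a_v|^2+|b_v|^2=1$, and $|\psi_v\rangle=1$ at every leaf.

For internal $v\ne\varnothing$, the first entry of $|\psi_v\rangle$ is nonnegative, so we may take $a_v\ge0$. The following matrix is then Hermitian with eigenvalues $\pm1$, so

$$\begin{pmatrix}a_v&\overline{b_v}\\ b_v&-a_v\end{pmatrix}=A_v\,\mathrm X\,A_v^\dagger\qquad\text{for some }A_v\in\mathrm{SU}(2).$$

In the exact set, let $B_v=A_v$. In the discrete set, let $B_v$ be the approximation to $A_v$ from Lemma 2.1 with $\delta=\epsilon2^{-h-1}$, which has $O(h+\lambda)$ gates. Put $W_v=B_v\mathrm XB_v^\dagger$. Line 3 is then implemented exactly by applying $B_v^\dagger$, then $\mathrm X$ if $f_v=0$, then $B_v$ (cf. [12]).

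At the root the flag is $1$, so line 3 can be omitted. There we let $W_\varnothing$ be the element of $\mathrm{SU}(2)$ with first column $(a_\varnothing,b_\varnothing)$, approximated to within $\epsilon2^{-n}$ in the discrete set.

In the exact set, (3) and (4) now coincide. In the discrete set, $(\alpha_v,\beta_v)$ is within $\epsilon2^{-h}$ of $(a_v,b_v)$. Let $e_h$ be the maximum of $\||\phi_v\rangle-|\psi_v\rangle\|$ over nodes of height $h$. Replacing $(\alpha_v,\beta_v)$ by $(a_v,b_v)$ in (3) moves the vector by at most $\epsilon2^{-h}$. Replacing each $|\phi_{vi}\rangle$ by $|\psi_{vi}\rangle$ then moves it by at most $e_{h-1}$, since the two changes are orthogonal and $|a_v|^2+|b_v|^2=1$. Hence $e_h\le e_{h-1}+\epsilon2^{-h}$. As $e_0=0$, we get $e_n<\epsilon$. ∎

### 3.3 Overall Depth and Spacetime Allocation

Group the layers into *ticks* of $K$ layers each, numbered by consecutive integers. Choose the absolute constant $K$ so that two Toffoli gates with controls of either polarity, or one Fredkin gate, fit in a tick, and so that lines 1 and 3 each fit in $h+\lambda$ ticks. Lemma 3.2 makes this possible.

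Run each operation at the ticks listed in Algorithm 1, with all nodes sharing one clock. In particular, a node may rotate its coin before its flag has been set. Put the two $\mathrm X$ gates on $f_\varnothing$ at ticks $-n-1$ and $\lambda+n+1$.

**Lemma 3.3.** *Under this timetable, every qubit meets its operations one at a time and in program order. The timetable is therefore a valid circuit for the same unitary.*

*Proof.* Let $u$ be a node of height $k$.

The flag $f_u$ is used by line 2 of its parent, then by lines 2, 3 and 5 of $u$, then by line 5 of its parent. The ticks are

$$-k-1,\qquad -k,\qquad -k+1,\dots,\lambda,\qquad \lambda+k,\qquad \lambda+k+1,$$

which increase. At a leaf, only the first and last entries occur. At the root, those two entries are the $\mathrm X$ gates.

The coin $c_u$ is first used by lines 1, 2, 3, 5 and 6 of $u$, at increasing ticks that end at $\lambda+2k-1$. After that it is used only in line 6 of proper ancestors of $u$, at most once by each, in order of increasing height $h>k$. The ticks of these swaps are $\lambda+h+k$, which exceed $\lambda+2k$ and increase with $h$. ∎

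*Proof of Theorem 1.1.* By Lemmas 3.1–3.3, the circuit is garbage-free and prepares the required state.

A call at height $h$, including its nested calls, runs within the window

$$I_h=[-2h-\lambda,\ 2h+\lambda],$$

which contains $4h+2\lambda+1$ ticks. The full circuit runs within $I_n$, so its depth is $O(n+\lambda)$.

Charge to each internal node $v$ the qubits $f_{v0}$, $f_{v1}$ and those of $R_{v1}$. These are the $h+1$ qubits that lines 5 and 6 clear. Every qubit outside $f_\varnothing$ and $R_\varnothing$ is charged exactly once, because a string containing a $1$ has a unique form $v10\cdots0$. The qubits charged to $v$ are touched only within $\mathrm{PREP}(v)$, since the rest of the circuit reaches the subtree of $v$ only through $f_v$ and $R_v$. They are therefore active only during $I_h$.

There are $N/2^h$ nodes of height $h$, so

$$\frac{\mathrm{SA}}{K}\le(n+1)(4n+2\lambda+1)+N\sum_{h\ge1}\frac{(h+1)(4h+2\lambda+1)}{2^h}. \tag{5}$$

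The series equals $6\lambda+35$, and hence $\mathrm{SA}=O(N\lambda)$. The two values of $\lambda$ give parts (a) and (b). ∎

The proof also shows why one stage suffices. The SP circuit of [1] computes its flags from the finished output, so all its angle qubits wait for the full depth of that circuit. The CSP stage is introduced to reduce the cost of this wait. In Algorithm 1, each flag is computed from its parent's flag and coin before anything is swapped. Qubits near the leaves, which are most of the qubits, can therefore start late and be released early.

## 4 Preparing Many Independent States

The timetable does not depend on the target state, so staggered runs can share ancillas.

**Corollary 4.1.** *Any $w$ states of $n$ qubits each can be prepared on $wn$ output qubits, without garbage, using $O(N)$ ancillas in total. The depth is $O(n+w)$ in the exact gate set. In the discrete gate set it is $O(n+w\log(1/\epsilon))$, with error at most $\epsilon$ in each state.*

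*Proof.* Delay the $j$th circuit by $j\lambda$ ticks, for $j=0,\dots,w-1$. The total depth is $O(n+w\lambda)$. An ancilla charged to a node of height $h$ is needed by circuit $j$ only during $I_h+j\lambda$, and is exactly $|0\rangle$ afterwards. This window has at most $(4h+3)\lambda$ ticks, so circuits whose indices agree modulo $4h+3$ can use the same physical qubit for that ancilla. Likewise, $4n+3$ qubits suffice for the root flags. The number of ancillas is at most

$$4n+3+N\sum_{h\ge1}\frac{(h+1)(4h+3)}{2^h}=O(N).\qquad ∎$$
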